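\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\bt}{\bar\theta}
\newcommand{\hth}{\hat\theta}
\newcommand{\bj}{\bar\jmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Log-Free Regret for Reinforcement Learning in Feature Space:\\ Localization, Forgetting, and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features allow a reinforcement learning (RL) agent to explore a large state-action space at a cost governed by their dimension. For transition models of the form $\phi(s,a)^\top M^*\psi(s')$, with $\phi\in\RR^d$ and $\psi\in\RR^{d'}$, Yang and Wang proved regret $O(H^2d\sqrt T\log T)$ over $T$ steps with planning horizon $H$. Later work reduced the power of $H$ but kept logarithmic factors and, at the optimal power of $H$, extra dimension factors. We give an algorithm with regret
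\[
O\Big(d\sqrt{HT}+H(dd')^2\log^4(2d')\log(2dH)\Big).
\]
The constant is absolute, the second term does not depend on $T$, and the features need no regularity. The first term has no logarithm and no $d'$, and it is optimal up to a constant. Under the regularity condition of Yang and Wang, and for $H\ge d\ge4$, the minimax regret is $\Theta(\min\{T,\,d\sqrt{HT}+d^2H\log H\})$ for every $T$. We obtain the same rate for linear mixture models. The results are statistical: the algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent controls a system whose dynamics it must discover by acting. The usual model is a Markov decision process (MDP). The agent observes a state, chooses an action and collects a reward in $[0,1]$, and the next state is drawn from an unknown distribution. Play lasts for $N$ episodes of $H$ steps, so there are $T=NH$ steps in all. The regret is the reward lost relative to an optimal policy.

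When states and actions are numerous, small regret requires structure. Yang and Wang \cite{YW} assumed that the transition model is bilinear in given features,
\[
P(s'\mid s,a)=\phi(s,a)^\top M^*\psi(s'),\qquad M^*\in\RR^{d\times d'}.
\]
Their algorithm, MatrixRL, has regret $O(H^2d\sqrt T\log T)$ when the features are regular. A linear bandit with $N$ rounds and payoffs in $[0,H]$ can be embedded in this model, which forces regret of order $dH\sqrt N=d\sqrt{HT}$.

It is not obvious that the bandit rate can be attained up to a constant. For tabular MDPs the corresponding statement is false: the minimax regret exceeds the contextual bandit rate by an unbounded factor, even for large $N$ \cite{Chen}. This leads to our question:
\[
\textit{Given features, is RL as easy as a linear bandit, up to an absolute constant?}
\]
We show that it is, apart from an additive cost that does not grow with $N$.

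\subsection{Our Approach and Main Results}

Our algorithm, Localized MatrixRL, eliminates policies in phases. Each phase has two parts. The first shrinks a ball around the core matrix until the values of the surviving policies are nearly linear on it. The second estimates those values by a weighted ridge regression in $d$ dimensions. Both parts discount old data, which keeps logarithms out of the confidence radii. We prove
\[
\reg(T)\le CH\Big[d\sqrt N+(dd')^2\ln^4(2d')\ln(2dH)\Big]
\]
for an absolute constant $C$ and arbitrary features (Theorem~\ref{thm:main}). The leading term improves on \cite{YW} by the factor $H^{3/2}\log T$.

The regularity condition behind the main bound of \cite{YW} turns out to bound $d'$ by a constant. Our regret is then
\[
O\big(dH\sqrt N+d^2H\ln(2dH)\big)
\]
(Corollary~\ref{cor:regular}). To certify that this is tight, we include a lower bound of order $H\min\{N,\,d\sqrt N+d^2\ln H\}$ (Theorem~\ref{thm:lower}). Finally, we extend the upper bound to all linear mixture models (Theorem~\ref{thm:mix}). We know of no earlier regret bound for either model whose leading term is optimal up to an absolute constant.

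\subsection{Related Literature}

All bounds below are rescaled to returns in $[0,H]$, and $\widetilde O$ hides logarithms.

For tabular MDPs with stage-dependent transitions, Zamir et al.\ \cite{ZBZC} removed the logarithms from the minimax regret for large $N$. With stationary transitions, the normalized guarantees can be made independent of $H$ \cite{LWY,ZJD,ZZFD}, but Chen \cite{Chen} showed that $O(H\sqrt{|\cS||\cA|N})$ regret is impossible.

With function approximation, the closest results concern linear mixture MDPs, which contain the bilinear model with dimension $dd'$ \cite{AJSWY}. Kim et al.\ \cite{KYJ} and Zhou and Gu \cite{ZG} thereby obtain $\widetilde O(H(dd'\sqrt N+(dd')^2))$, the latter with an efficient algorithm. The bilinear model also has the transitions of a linear MDP \cite{JYWJ}. For linear MDPs, leading terms $\widetilde O(dH^{3/2}\sqrt N)$ \cite{HZZG,AJZ} and $\widetilde O(d^{5.5}H\sqrt N)$ \cite{ZLCD} are known. Those methods do not use $\psi$, and their lower-order terms do not involve $d'$. Our leading term is smaller than each of the above.

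For linear bandits, Wang \cite{Wang} proved that phased elimination has regret $O(d\sqrt N)$. Our outer loop uses the same accounting, in which later phases may fail more often and a failure is charged at the scale of the surviving gaps. The new difficulty in RL is that policy values are nonlinear in $M^*$, and the information a policy gathers also depends on $M^*$.

Several of our tools come from earlier work. Policy elimination with experimental design appears in \cite{WJ}. Our localization combines an online Newton update \cite{HAK} with backtracking as in noisy search \cite{FRPU}. Our regression weights are the uncertainty weights of \cite{HZhG,ZG}, which are related to $\ell_1$ Lewis weights \cite{CP}. The slow variation of optimal values across stages was exploited in \cite{ZLCD}; we use it through classical dyadic chaining. Lemma~\ref{lem:hell} is a stopped form of the subadditivity of Hellinger distance \cite{Jay,FHQR}, and Lemma~\ref{lem:budget}(c) is a form of Fefferman's martingale inequality. We prove both.

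\section{Problem Formulation}

An episodic MDP is a tuple $(\cS,\cA,P,r,s_0,H)$ with $H\ge2$. We take $\cS$ and $\cA$ to be finite, of any size. As in \cite{YW}, the reward $r:\cS\times\cA\to[0,1]$, the initial state $s_0$ and the number of episodes $N$ are known, and the same $P$ is used at every stage. An episode produces a trajectory $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ with $s_1=s_0$. We write $z=(s,a)$ and $z_h=(s_h,a_h)$. A policy is a map $\pi:\cS\times[H]\to\cA$, and $V^*(s_0)$ is the largest expected return of a policy.

\begin{definition}
The regret of an algorithm after $T=NH$ steps is
\[
\reg(T)=\EE\sum_{n=1}^N\Big(V^*(s_0)-\sum_{h=1}^Hr(s_{n,h},a_{n,h})\Big).
\]
\end{definition}

\begin{assumption}[Bilinear transitions \cite{YW}]\label{as:bil}
Features $\phi:\cS\times\cA\to\RR^d$ and $\psi:\cS\to\RR^{d'}$ are known, and $P(s'\mid z)=\phi(z)^\top M^*\psi(s')$ for an unknown $M^*\in\RR^{d\times d'}$.
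\end{assumption}

Let $\Psi$ be the matrix with rows $\psi(s)^\top$. We write $\|v\|_A^2=v^\top Av$. From now on, $O(\cdot)$ and $\lesssim$ hide only absolute constants.

\section{Log-Free Exploration in Feature Space}

In this section we describe the algorithm and state its guarantee.

\subsection{The Localized MatrixRL Algorithm}

\paragraph{Coordinates for the core matrix.}
The transition kernels of the form $\phi^\top M\psi$ make up a compact convex set of dimension $D\le dd'$. If $D=0$ there is nothing to learn, so let $D\ge1$. We parametrize this set as
\[
p_\theta(z,s')=p_0(z,s')+\theta^\top x(z,s'),\qquad\theta\in\Theta\subset\RR^D,
\]
and denote the true parameter by $\theta^*$. For the coordinates $x_1,\dots,x_D$ of $x$ we take an Auerbach basis of the span of differences of kernels, under the norm $\max_z\sum_{s'}|\cdot|$. That is, the basis vectors and the coordinate functionals all have norm one. Hence
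\begin{equation}\label{eq:coord}
\sum_{s'}x(z,s')=0,\qquad\sum_{s'}\|x(z,s')\|_2\le D,\qquad\mathrm{diam}(\Theta)\le2\sqrt D.
\end{equation}
Write $P_\theta v(z)=\sum_{s'}p_\theta(z,s')v(s')$. Let $\EE^\pi_\theta$ be the expectation over one episode, and let $J_\theta(\pi)=\EE_\theta^\pi\sum_hr(z_h)/H\in[0,1]$. A subscript $*$ stands for $\theta^*$. A policy is \emph{$\epsilon$-optimal for $\theta$} if it maximizes $J_\theta$ to within $\epsilon$.

The algorithm uses the parameters
\begin{gather*}
\kappa=\log_2(2d'),\qquad\eta=4^{-82},\qquad\beta=D/\eta^2,\qquad\Lambda=\ln\big(4D(1+T)^2\big),\\
L=\max\{0,\lceil\log_2(\sqrt N/d)\rceil\},\qquad R=L+2+\lceil\log_2(\Lambda+230L)\rceil.
\end{gather*}
It also uses two small absolute constants $c_1,c_2$, fixed in Lemma~\ref{lem:eval}, where $c_1$ is a power of $1/2$.

\paragraph{Measuring the size of a ball.}
A center $\hth\in\Theta$ and a matrix $A\succ0$ define the ball $B=\{\theta\in\Theta:\|\theta-\hth\|_A\le1\}$. To it we attach
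\[
e(z,s')=\|x(z,s')\|_{A^{-1}},\qquad b=p_{\hth}+e,\qquad\chi(z)=\sum_{s'}\frac{e(z,s')^2}{b(z,s')}.
\]
Transitions with $b=0$ are impossible in every model and are omitted from all sums. Along a trajectory, let $\chi_h=\chi(z_h)$ and
\[
X=\min\Big\{1,\sum_{h\le H}\chi_h\Big\},\qquad I_h=\mathbf 1\Big\{\sum_{h'\le h}\chi_{h'}\le1\Big\},\qquad k_\theta(\pi)=\EE^\pi_\theta X.
\]
We call $B$ \emph{$(\Pi,k)$-calm} if $k_\theta(\pi)\le k$ for all $\theta\in B$ and $\pi\in\Pi$. The policies in $\Pi$ can hardly tell the models of a calm ball apart in one episode.

\paragraph{Localizing the core matrix.}
The procedure \textsc{Block}$(\Pi,k)$ updates a pair $(\hth,A)$ that persists through the whole run. It first enlarges the ball by setting $A\gets\eta^2A$. Then, before each episode, it checks three stopping conditions in order:
\begin{enumerate}
\item The current ball is $(\Pi,k)$-calm. The block is called \emph{calm} and returns this ball.
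\item The values of $X$ seen in this block sum to at least $\eta\beta^2/2$. The block is called \emph{productive}.
\item The block has played $\lceil64\beta^2/k\rceil$ episodes. It \emph{times out}.
\end{enumerate}
If none holds, it plays some $\pi\in\Pi$ with $\max_{\theta\in B}k_\theta(\pi)>k$. For $h=1,\dots,H$ in turn, let $\omega_h$ be the largest number in $[0,1]$ with $\sum_{h'\le h}\omega_{h'}\chi_{h'}\le1$. Thus $\sum_h\omega_h\chi_h=X$. Define
\[
G=\sum_h\omega_h\sum_{s'}\frac{xx^\top}{b}(z_h,s'),\qquad
g=\sum_h\omega_h\Big[\frac xb(z_h,s_{h+1})-\sum_{s'}\frac{p_{\hth}\,x}{b}(z_h,s')\Big].
\]
The new pair is
\begin{equation}\label{eq:update}
A^+=A+G/\beta,\qquad
\hth^+=\arg\min_{\theta\in\Theta}\big\|\theta-\hth-(A^+)^{-1}g/\beta\big\|_{A^+}.
\end{equation}

\paragraph{Evaluating policies in a calm ball.}
The procedure \textsc{Evaluate}$(B,\Pi,\epsilon)$ keeps $B$ fixed, and $I_h$ refers to this ball. It picks $\bt\in B$ for which all policies of $\Pi$ are $\epsilon$-optimal, and aborts if there is none. Let $u_i$ be the normalized optimal value under $\bt$ with $i$ steps left:
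\[
u_0=0,\qquad u_{i+1}(s)=\max_a\big[r(s,a)/H+P_{\bt}u_i(s,a)\big]\quad(0\le i<H).
\]
Lemma~\ref{lem:feat} constructs, from $B$ and $\bt$, a linear transformation $\zeta(z)\in\RR^d$ of $\phi(z)$. Define the \emph{width}
\[
w_\theta(\pi,W)=\sqrt d\;\EE_\theta^\pi\sum_hI_h\|\zeta(z_h)\|_{W^{-1}}.
\]
Start with $W=dI$ and $y_0=\dots=y_{H-1}=0\in\RR^d$, and let $2^{-\bj}=c_1\epsilon$. For $j=1,\dots,\bj$, pass $j$ runs as follows.
\begin{enumerate}
\item Halve the weight of all past data: $W\gets(W+dI)/2$ and $y_i\gets y_i/2$. Call the resulting matrix $W_j$. Set $\alpha(z)=2^{-j}/(\sqrt d\,\|\zeta(z)\|_{W_j^{-1}})$. Steps with $\zeta(z)=0$ are ignored.
\item While some $\pi\in\Pi$ has $w_{\bt}(\pi,W)>2^{-j}$, play it for one episode and update
\begin{align*}
W&\gets W+\sum_hI_h\alpha(z_h)\zeta(z_h)\zeta(z_h)^\top,\\
y_i&\gets y_i+\sum_hI_h\alpha(z_h)\zeta(z_h)\big[u_i(s_{h+1})-P_{\bt}u_i(z_h)\big]\qquad(0\le i<H).
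\end{align*}
Abort if the loop has not ended after $n_j=\lceil10^5\,2^{(\bj-j)/2}4^jd^2\rceil$ episodes.
\end{enumerate}
An aborted call returns $\hat J=0$. Otherwise the output is
\begin{equation}\label{eq:Jhat}
\hat J(\pi)=J_{\bt}(\pi)+\EE_{\bt}^\pi\sum_hI_h\,\zeta(z_h)^\top W^{-1}y_{H-h}.
\end{equation}
Every call plays at most $\sum_jn_j=O(d^2/\epsilon^2)$ episodes. Algorithm~\ref{alg} combines the two procedures.

\begin{algorithm}[htb]
\caption{Localized MatrixRL (halted after $N$ episodes)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} any $\hth\in\Theta$; $A\gets I/(4D)$; $\Pi_0\gets$ all policies
\For{phase $\ell=0,\dots,L-1$}
\State $\epsilon_\ell\gets2^{-\ell}$
\Repeat
\State Run a \emph{round}, consisting of $R$ calls of \textsc{Block}$(\Pi_\ell,\,c_2\epsilon_\ell/\kappa^2)$
\Until{at least $R/2$ blocks of the round are calm}
\For{$4(L-\ell)+1$ repetitions}
\State Draw $B$ uniformly from the balls returned in the last round
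\State Run \textsc{Evaluate}$(B,\Pi_\ell,\epsilon_\ell)$
\EndFor
\State Let $\hat J_\ell$ be the pointwise median of the outputs
\State $\Pi_{\ell+1}\gets\{\pi\in\Pi_\ell:\hat J_\ell(\pi)\ge\max_{\Pi_\ell}\hat J_\ell-\epsilon_\ell/4\}$
\EndFor
\State Play any policy of $\Pi_L$ from now on
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bounds for Localized MatrixRL}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumption~\ref{as:bil}, Algorithm~\ref{alg} satisfies
\[
\reg(T)\le CH\Big[d\sqrt N+(dd')^2\ln^4(2d')\ln(2dH)\Big].
\]
\end{theorem}

With $\Psi=I$, Assumption~\ref{as:bil} says only that $P(\cdot\mid z)$ is linear in $\phi(z)$. So every finite linear MDP with known rewards admits regret $O(dH\sqrt N)$ for large $N$. In that case the threshold on $N$ is polynomial in $|\cS|$.

We now compare with Theorem 2 of \cite{YW}. It uses the following condition (Assumption $2'$ there) and treats the four parameters as constants.

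\begin{assumption}[Feature regularity \cite{YW}]\label{as:reg}
The matrix $K_\psi=\Psi^\top\Psi$ is invertible, and for all $z$, $s$ and $v\in\RR^{\cS}$,
\[
\|M^*\|_F^2\le C_Md,\quad\|\phi(z)\|_2^2\le C_\phi d,\quad\|\Psi^\top v\|_2\le C_\psi\|v\|_\infty,\quad\|K_\psi^{-1}\psi(s)\|_2\le C_\psi'.
\]
\end{assumption}

\begin{corollary}\label{cor:regular}
Under Assumptions~\ref{as:bil} and \ref{as:reg} we have $d'\le\frac\pi2(C_\psi C_\psi')^2$. Hence
\[
\reg(T)\le C\,d\sqrt{HT}+C'\,d^2H\ln(2dH),
\]
where $C$ is absolute and $C'$ depends only on $C_\psi C_\psi'$.
\end{corollary}

\begin{theorem}\label{thm:lower}
There is an absolute $c>0$ with the following property. For all $d\ge4$, $H\ge2$, $N\ge1$ and every algorithm, some MDP satisfying Assumptions~\ref{as:bil} and \ref{as:reg}, with $d'=2$, $C_M=C_\phi=C'_\psi=1$ and $C_\psi=\sqrt2$, has
\[
\reg(T)\ge cH\min\{N,\;d\sqrt N+d^2\ln H\}.
\]
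\end{theorem}

\paragraph{Proof sketch.}
A block costs normalized regret $O(D^2\kappa^2)$ in any phase, and a productive block raises $\ln\det A$ by a large multiple of $D$. Over the whole run, $\ln\det A$ rises by at most $D\Lambda$. So all phases share one additive logarithm. In a calm ball, values are linear up to a small error. Each pass of \textsc{Evaluate} has only to halve the widths, so its log-determinant grows by $O(d)$ in expectation. The regression weights are the same for all $H$ targets $u_i$, and chaining over $i$ controls these targets together at constant cost. The appendix gives the details.

\paragraph{Optimality of the regret bounds.}
The leading term of Theorem~\ref{thm:main} is optimal. For fixed regularity parameters, no smaller than those of Theorem~\ref{thm:lower}, the minimax regret is
\[
\Theta\big(H\min\{N,\;d\sqrt N+d^2\ln H\}\big).
\]
This holds for every $N$ if $H\ge d$, and for every $H$ if $N\ge d^2\ln^2d$. In the remaining cases the additive terms differ, with $\ln(2dH)$ in the upper bound and $\ln H$ in the lower bound.

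\paragraph{Implementation.}
The algorithm searches over sets of policies and over models, and we claim no polynomial running time. The absolute constants are very large, and we have not tried to reduce them.

\section{Log-Free Exploration with Linear Mixtures}

The product form of the features is used only to build $\zeta$. We can therefore treat the more general model of \cite{AJSWY,ZG}, again without bounds on any norm.

\begin{assumption}[Linear mixture]\label{as:mix}
$P(s'\mid z)=\vartheta^\top\Phi(z,s')$ for a known $\Phi:\cS\times\cA\times\cS\to\RR^d$ and an unknown $\vartheta\in\RR^d$.
\end{assumption}

\subsection{Adapting the Algorithm}

Define $\Theta$ and $x$ as before, now with $D\le d$, and set $\kappa=1$. At stage $h$, \textsc{Evaluate} uses the feature
\begin{equation}\label{eq:mixfeat}
\zeta_h(z)=2A^{-1/2}\sum_{s'}x(z,s')u_{H-h}(s'),
\end{equation}
padded with zeros to length $d$, where $A$ is the matrix of the ball $B$. It keeps a single vector $y$ in place of all the $y_i$. The response at stage $h$ is $u_{H-h}(s_{h+1})-P_{\bt}u_{H-h}(z_h)$, as in value-targeted regression \cite{AJSWY}.

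\subsection{Regret Bound for Linear Mixtures}

\begin{theorem}\label{thm:mix}
Under Assumption~\ref{as:mix}, the adapted algorithm satisfies
\[
\reg(T)\le CH\big[d\sqrt N+d^2\ln(2dH)\big]
\]
for an absolute constant $C$.
\end{theorem}

The instances of Theorem~\ref{thm:lower} with $\lfloor d/2\rfloor$ features are linear mixtures of dimension at most $d$. So for $d\ge8$ the minimax rate stated above also holds for linear mixtures, in the same ranges of $H$ and $N$.

\section{Summary}

For bilinear transition models, regret of order $d\sqrt{HT}$ is attainable with an absolute constant, plus a term that is independent of $T$. With regular features, and for linear mixtures, the upper and lower bounds agree up to constants at every $T$ when $H\ge d$. Three questions are not settled here: whether the additive term needs its $\ln d$, how that term must depend on $d'$, and whether an efficient algorithm attains the same log-free rate. We have not treated infinite-dimensional kernels.

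\appendix

\section{Analysis and Proofs}

We first study policy values in the good case that a ball contains $\theta^*$. We then show that most balls contain $\theta^*$ and that the regression is accurate. Theorem~\ref{thm:main} follows by adding up the costs of the phases.

\subsection{Policy Values Under the Good Event}

Fix a ball $B$ and a policy $\pi$, and let $\cF_h$ be generated by $s_1,\dots,s_h$. The indicators $I_h$ are $\cF_h$-measurable and nonincreasing, and
\[
\sum_hI_h\chi_h\le X\le1,\qquad1-I_H\le X.
\]
For $v:\cS\to\RR$, let $\var_\theta(v;z)$ be the variance of $v$ under $p_\theta(z,\cdot)$. Define
\[
\sigma^2(v;z)=\min_{c\in\RR}\sum_{s'}b(z,s')(v(s')-c)^2.
\]
This quantity bounds the variance in all models of the ball at once.

\begin{lemma}\label{lem:step}
For $\theta,\theta'\in B$ and every $z$,
\begin{gather*}
\Big\|\sum_{s'}x(z,s')v(s')\Big\|_{A^{-1}}\le\sqrt{\chi(z)}\,\sigma(v;z),\qquad
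|(P_\theta-P_{\theta'})v(z)|\le2\sqrt{\chi(z)}\,\sigma(v;z),\\
\var_\theta(v;z)\le\sigma^2(v;z)\le2\var_\theta(v;z)+4\chi(z)(\max v-\min v)^2.
\end{gather*}
\end{lemma}
\begin{proof}
By \eqref{eq:coord}, the first norm is at most $\sum_{s'}e|v-c|$ for every $c$, and Cauchy--Schwarz gives the first bound. The second follows from $\|\theta-\theta'\|_A\le2$. Since $|p_\theta-p_{\hth}|\le e$,
\[
p_\theta\le b\le p_\theta+2e\le p_\theta+b/2+2e^2/b.
\]
So $p_\theta\le b\le2p_\theta+4e^2/b$, which gives the last line. For its upper bound take $c=P_\theta v(z)$.
\end{proof}

Next we compare the laws of whole trajectories.

\begin{lemma}[Change of measure]\label{lem:hell}
For $\theta,\theta'\in B$ we have $k_{\theta'}(\pi)\le64k_\theta(\pi)$. Moreover, every function $f$ of the trajectory satisfies
\[
|\EE^\pi_\theta f-\EE^\pi_{\theta'}f|\le7\sqrt{k_\theta(\pi)}\Big(\sqrt{\EE^\pi_\theta f^2}+\sqrt{\EE^\pi_{\theta'}f^2}\Big).
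\]
\end{lemma}
\begin{proof}
Write $k=k_\theta(\pi)$ and $\EE=\EE_\theta^\pi$. Both $p_\theta$ and $p_{\theta'}$ lie in $[(b-2e)_+,b]$, so $(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le4e^2/b$. Hence
\[
\delta(z):=1-\sum_{s'}\sqrt{p_\theta p_{\theta'}}(z,s')\le2\chi(z).
\]
Let $Y_1=1$ and $Y_{h+1}=Y_h\sqrt{p_{\theta'}/p_\theta}\,(z_h,s_{h+1})$. Then $\EE[Y_{h+1}\mid\cF_h]=Y_h(1-\delta(z_h))$ and $\EE[Y_{h+1}^2\mid\cF_h]\le Y_h^2$. Let $\nu$ be the first $h\le H$ with $Y_h>2$ or $I_h=0$, and let $\nu=H+1$ if there is none. Optional stopping gives
\[
1-\EE Y_\nu=\EE\sum_{h<\nu}Y_h\delta(z_h)\le4k,\qquad\EE(Y_\nu-1)^2\le2(1-\EE Y_\nu)\le8k.
\]
If $\nu\le H$, then either $2<Y_\nu\le2(Y_\nu-1)^2$, or $Y_\nu\le2$ and $I_H=0$. Therefore
\[
1-\EE Y_{H+1}\le1-\EE Y_\nu+\EE[Y_\nu;\nu\le H]\le4k+16k+2k=22k.
\]
The vectors of square roots of the two trajectory laws are thus at Euclidean distance $\sqrt{2(1-\EE Y_{H+1})}\le7\sqrt k$. Cauchy--Schwarz gives the claim about $f$. Since $X\le1$, the triangle inequality gives $\sqrt{k_{\theta'}(\pi)}\le\sqrt k+7\sqrt k$.
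\end{proof}

We say that a nonnegative adapted sequence $(f_h)$ has \emph{budget} $K$ under $(\theta,\pi)$ if
\[
\EE_\theta^\pi\Big[\sum_{h'\ge h}I_{h'}f_{h'}\;\Big|\;\cF_h\Big]\le K\qquad\text{for all }h.
\]

\begin{lemma}[Total variance]\label{lem:budget}
Let $\theta,\bt\in B$. The following hold under $(\theta,\pi)$.
\begin{enumerate}
\item[(a)] Let $v_1,\dots,v_{H+1}:\cS\to[0,1]$ satisfy $P_{\bt}v_{h+1}(s,\pi(s,h))\le v_h(s)+1/H$ for all $s,h$. Then $\sigma^2(v_{h+1};z_h)$ and $|P_\theta v_{h+1}(z_h)-v_h(s_h)|$ have budget $O(1)$.
\item[(b)] Suppose $u$ and $u'$ each satisfy the hypothesis of (a) as constant sequences. Then $\sigma^2(u-u';z_h)$ has budget $O(\|u-u'\|_\infty)$.
\item[(c)] If $(f_h)$ has budget $K$, then $\EE_\theta^\pi\big(\sum_hI_h\sqrt{\chi_hf_h}\big)^2\le4Kk_\theta(\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $h_0$ and write $\langle f\rangle=\EE[\sum_{h\ge h_0}I_hf_h\mid\cF_{h_0}]$. Then $\langle\chi\rangle\le1$. Because $I_h$ is nonincreasing, sums of increments telescope up to the first time that $I_h=0$.

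(a) Let $m_h=P_\theta v_{h+1}(z_h)-v_h(s_h)$, with positive part $m_h^+$. The function $\Gamma(t)=2t-t^2$ is nonnegative, increasing and $2$-Lipschitz on $[0,1]$. Thus
\[
\EE[\Gamma(v_{h+1}(s_{h+1}))\mid\cF_h]\le\Gamma(v_h(s_h))+2m_h^+-\var_\theta(v_{h+1};z_h).
\]
Telescoping yields
\begin{equation}\label{eq:tv}
\langle\var_\theta\rangle\le2v_{h_0}(s_{h_0})+2\langle m^+\rangle.
\end{equation}
By Lemma~\ref{lem:step} and Cauchy--Schwarz, $\langle m^+\rangle\le1+2\sqrt{\langle\sigma^2\rangle}$ and
\[
\langle\sigma^2\rangle\le2\langle\var_\theta\rangle+4\le12+8\sqrt{\langle\sigma^2\rangle}.
\]
So $\langle\sigma^2\rangle$ and $\langle m^+\rangle$ are $O(1)$. Finally, $|m|=2m^+-m$, and $\langle m\rangle\ge-1$ by telescoping.

(b) Let $v=u-u'$ and $\delta=\|v\|_\infty\le1$. Then
\[
\var_\theta(v;z_h)\le P_\theta(v^2)(z_h)-v(s_h)^2+2\delta\,|P_\theta v(z_h)-v(s_h)|.
\]
The first difference telescopes to at most $\delta^2$. The last term has budget $O(\delta)$, by (a) applied to $u$ and to $u'$. Now use Lemma~\ref{lem:step}.

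(c) Let $S_h=\sum_{h'\le h}I_{h'}\sqrt{\chi_{h'}f_{h'}}$. Summation by parts gives
\[
\EE\sum_hS_h^2I_hf_h=\EE\sum_h(S_h^2-S_{h-1}^2)\sum_{h'\ge h}I_{h'}f_{h'}\le K\,\EE S_H^2.
\]
Hence $\EE S_H^2\le2\EE\sum_hS_hI_h\sqrt{\chi_hf_h}\le2\sqrt{k_\theta(\pi)\,K\,\EE S_H^2}$, which is the claim.
\end{proof}

We can now linearize the value of a good policy. The expansion involves only the optimal value functions $u_i$ of $\bt$, which are the same for all policies.

\begin{lemma}[Linearization]\label{lem:lin}
Let $\theta^*,\bt\in B$. Let $\pi$ be $\epsilon$-optimal for $\bt$, and suppose $k_*(\pi),k_{\bt}(\pi)\le k\le\epsilon$. Then
\[
\Big|J_*(\pi)-J_{\bt}(\pi)-\EE_{\bt}^\pi\sum_hI_h(P_*-P_{\bt})u_{H-h}(z_h)\Big|\lesssim\sqrt{k\epsilon}.
\]
\end{lemma}
\begin{proof}
Let $v_h$ be the normalized value function of $\pi$ under $\bt$, and put $f=\sum_hI_h(P_*-P_{\bt})v_{h+1}(z_h)$. Let $\nu$ be the first $h$ with $I_h=0$, or $H+1$ if there is none. The Bellman equation for $v$ gives
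\[
\EE_*^\pi f=\EE_*^\pi\Big[\sum_{h<\nu}r(z_h)/H+v_\nu(s_\nu)\Big]-J_{\bt}(\pi).
\]
This differs from $J_*(\pi)-J_{\bt}(\pi)$ by at most $\EE_*^\pi(1-I_H)\le k$.

By Lemma~\ref{lem:step} and Lemma~\ref{lem:budget}(a,c), $f$ has second moment $O(k)$ under both models. Lemma~\ref{lem:hell} then gives $|\EE_*^\pi f-\EE_{\bt}^\pi f|\lesssim k$.

It remains to replace $v_{h+1}$ by $u_{H-h}$. The functions $v_h'=u_{H+1-h}-v_h$ take values in $[0,1]$. They satisfy $P_{\bt}v'_{h+1}(z_h)\le v'_h(s_h)$ and $v_1'(s_0)\le\epsilon$. Apply \eqref{eq:tv} to them with $\theta=\bt$ and $h_0=1$. Together with Lemma~\ref{lem:step}, this gives
\[
\EE_{\bt}^\pi\sum_hI_h\sigma^2(v'_{h+1};z_h)\le4\epsilon+4k\le8\epsilon.
\]
By Lemma~\ref{lem:step} and Cauchy--Schwarz, the replacement changes $\EE_{\bt}^\pi f$ by at most $2\sqrt{8k\epsilon}$.
\end{proof}

\paragraph{Dyadic increments.}
The Bellman operator is monotone and nonexpansive, so $0\le u_{i+1}-u_i\le1/H$. For $1\le i\le H$ it follows that
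\[
P_{\bt}u_i(s,a)\le P_{\bt}u_{i-1}(s,a)+1/H\le u_i(s)+1/H.
\]
Thus Lemma~\ref{lem:budget}(b) applies to any two of $u_0,\dots,u_H$, for every policy.

Put $\bar l=\lceil\log_2H\rceil$ and $u_i=u_H$ for $i>H$. For $1\le l\le\bar l$, the \emph{increments of level $l$} are the $2^l$ functions
\[
u_{(t+1)2^{\bar l-l}}-u_{t2^{\bar l-l}},\qquad0\le t<2^l.
\]
Each such $v$ has $\|v\|_\infty\le2^{1-l}$, so $\sigma^2(v;z_h)$ has budget $O(2^{-l})$. By the binary expansion of $i$, each $u_i$ with $i<H$ is a sum of increments, at most one from each level.

\begin{lemma}[Regression features]\label{lem:feat}
From $B$ and $\bt\in B$ one can construct $\zeta:\cS\times\cA\to\RR^d$ such that the following hold for all $\theta\in B$.
\begin{enumerate}
\item[(a)] For each $i<H$ there is $\mu_i\in\RR^d$ with $\|\mu_i\|_2\le1$ and $(P_\theta-P_{\bt})u_i(z)=\zeta(z)^\top\mu_i$ for all $z$.
\item[(b)] The sum $S=\sum_hI_h\|\zeta(z_h)\|_2$ satisfies $\EE_\theta^\pi S^2\lesssim\kappa^2k_\theta(\pi)$ for every $\pi$.
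\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=\min\{\bar l,\lceil2\log_2d'\rceil\}$, so that $q+1\le2\kappa$. Let $\tilde u_i$ be the part of the expansion of $u_i$ that comes from levels above $q$. It has the form $u_i-u_{i'}$, and $\|\tilde u_i\|_\infty\le2/d'^2$. Among the vectors $\Psi^\top\tilde u_i\in\RR^{d'}$, choose a basis of their span with the largest volume. By Cramer's rule, every $\Psi^\top\tilde u_i$ has coefficients in $[-1,1]$ in this basis.

Let $v^1,\dots,v^m$ list all increments of levels at most $q$, together with the chosen $\tilde u_i$ multiplied by $\sqrt{d'}$. Then
\[
\Psi^\top u_i=\sum_tc_{it}\Psi^\top v^t\qquad\text{with}\qquad\sum_tc_{it}^2\le q+1.
\]
By Lemma~\ref{lem:budget}(b), the function $\Sigma(z)=\sum_t\sigma^2(v^t;z)$ has budget
\[
\sum_{l\le q}2^l\,O(2^{-l})+d'\cdot d'\cdot O(d'^{-2})=O(q+1).
\]

Stack the vectors $A^{-1/2}\sum_{s'}x(z,s')v^t(s')$, for $t\le m$, into $\tilde\zeta(z)\in\RR^{Dm}$. Lemma~\ref{lem:step} gives $\|\tilde\zeta(z)\|_2^2\le\chi(z)\Sigma(z)$. Under Assumption~\ref{as:bil}, $P_\theta v$ depends on $v$ only through $\Psi^\top v$. So $(P_\theta-P_{\bt})u_i(z)$ is the inner product of $\tilde\zeta(z)$ with the vector $(c_{it}A^{1/2}(\theta-\bt))_{t\le m}$, whose norm is at most $2\sqrt{q+1}$.

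Each coordinate of $x$ has the form $\phi^\top M\psi$. Hence $\tilde\zeta(z)$ is a linear function of $\phi(z)$ and lies in a fixed subspace of dimension at most $d$. Let $\zeta(z)$ be the coordinate vector of $2\sqrt{q+1}\,\tilde\zeta(z)$ in an orthonormal basis of this subspace, padded with zeros. Orthogonal projection onto the subspace gives (a), and Lemma~\ref{lem:budget}(c) gives (b).
\end{proof}

\subsection{Concentration}

For the analysis we let the algorithm run past episode $N$. A block is \emph{faulty} if it times out or if one of its balls does not contain $\theta^*$. Here the balls of a block are the one after the initial enlargement and those after each update. A round is \emph{sound} if at most $R/40$ of its blocks are faulty.

Individual blocks may well be faulty. The next lemma shows that the enlargements correct their errors quickly.

\begin{lemma}[Localization]\label{lem:loc}
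For each $m$, the probability that the $m$-th round of the run exists and is not sound is at most $2^{1-R}$.
\end{lemma}
\begin{proof}
\emph{One episode.} Condition on the past, and let $\Delta=\theta^*-\hth$ and $\rho=\|\Delta\|_A$. Since $p_*-p_{\hth}=x^\top\Delta$, we have $g=G\Delta+\xi$, where
\[
\xi=\sum_h\omega_h\Big[\frac xb(z_h,s_{h+1})-\sum_{s'}\frac{p_*\,x}b(z_h,s')\Big]
\]
is a sum of martingale differences. From $p_*\le p_{\hth}+\rho e\le\max\{1,\rho\}\,b$ we get
\[
\EE\|\xi\|_{A^{-1}}^2\le\EE\sum_h\omega_h\sum_{s'}\frac{p_*e^2}{b^2}(z_h,s')\le\max\{1,\rho\}\,\EE X.
\]
Before the projection in \eqref{eq:update}, the new error is $(A^+)^{-1}(A\Delta-\xi/\beta)$. The projection does not increase its $A^+$-norm, and $A^+\succeq A$. So the new value $\rho_+$ of $\rho$ satisfies
\begin{equation}\label{eq:drift}
\EE\rho_+^2\le\EE\|A\Delta-\xi/\beta\|_{A^{-1}}^2\le\rho^2+\max\{1,\rho\}\,\EE X/\beta^2.
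\end{equation}

\emph{One block.} Let $Z_i$ be the maximum of $1$ and the values of $\rho$ in block $i$. Set $Z_0=1$; the initial $\rho$ is at most $1$ by \eqref{eq:coord}. A block that is never run has $Z_i=1$ and is not faulty.

Condition on the past at the start of block $i$. After the enlargement, $\rho$ has a value $\rho_0\le\eta Z_{i-1}$. The values of $X$ in the block sum to at most $\eta\beta^2/2+1\le\eta\beta^2$. For $\lambda\ge1$, stop when $\rho$ first exceeds $\lambda$. Then \eqref{eq:drift} gives $\lambda^2\PP(Z_i>\lambda)\le\rho_0^2+\lambda\eta$. Since probabilities are at most one,
\[
\PP(Z_i>\lambda)\le(\rho_0+\eta)/\lambda\le2\eta Z_{i-1}/\lambda.
\]
Integrating this tail yields
\begin{equation}\label{eq:tail}
\EE[\sqrt{Z_i};\,Z_i>1]\le\int_0^\infty\min\{1,2\eta Z_{i-1}/t^2\}\,dt=2\sqrt{2\eta Z_{i-1}}.
\end{equation}
An episode begun with $\rho\le1$ has $\EE X\ge k/64$ by Lemma~\ref{lem:hell}. So the block has at most $64\eta\beta^2/k$ such episodes in expectation. By Markov's inequality, the probability that it times out with $Z_i=1$ is at most $\eta$.

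\emph{One round.} Let $F_i$ be the indicator that block $i$ is faulty. Since $\eta=4^{-82}$ and $Z_{i-1}\ge1$,
\[
\EE\big[4^{40F_i}\sqrt{Z_i}\mid\text{past}\big]\le1+4^{40}\big(\eta+2\sqrt{2\eta Z_{i-1}}\big)\le2\sqrt{Z_{i-1}}.
\]
Also, \eqref{eq:tail} gives $\EE\sqrt{Z_i}\le1+\frac12\EE\sqrt{Z_{i-1}}$, so $\EE\sqrt{Z_i}\le2$ for all $i$. Iterating over the $R$ blocks of the round gives $\EE\,4^{40\sum_iF_i}\le2^{R+1}$. Hence $\PP(\sum_iF_i>R/40)\le2^{R+1}4^{-R}$.
\end{proof}

\begin{lemma}[Evaluation]\label{lem:eval}
There are absolute constants $c_1,c_2\in(0,1)$ for which the following holds. Let $\epsilon\le1$ be a power of $1/2$. Suppose that $B$ contains $\theta^*$ and is $(\Pi,c_2\epsilon/\kappa^2)$-calm, and that all policies of $\Pi$ are $\epsilon$-optimal for $\theta^*$. Then, with probability at least $0.98$, \textsc{Evaluate}$(B,\Pi,\epsilon)$ returns $\hat J$ with
\[
\max_{\pi\in\Pi}|\hat J(\pi)-J_*(\pi)|\le\epsilon/8.
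\]
\end{lemma}
\begin{proof}
The hidden constants in this proof do not depend on $c_1$ or $c_2$. A suitable $\bt$ exists, since $\theta^*$ is one. We always have $W\succeq dI$, so the random variable in the definition of the width is at most $S$. By Lemma~\ref{lem:feat}(b), $\EE_\theta^\pi S^2\lesssim c_2\epsilon$ for $\theta\in B$ and $\pi\in\Pi$. Lemma~\ref{lem:hell} then gives $|w_*-w_{\bt}|\lesssim c_2\epsilon$. So if $c_2$ is small enough given $c_1$, every $\pi\in\Pi$ and $W\succeq dI$ satisfy
\begin{equation}\label{eq:transfer}
\EE_*^\pi S^2,\ \EE_{\bt}^\pi S^2\le\tfrac1{16},\qquad|w_*(\pi,W)-w_{\bt}(\pi,W)|\le\tfrac12\,2^{-\bj}.
\end{equation}

\emph{Length of a pass.} Condition on the past at the start of pass $j$, and let $\gamma=2^{-j}$. Before the halving, all widths under $\bt$ are at most $2\gamma$. For $j=1$ this follows from \eqref{eq:transfer}, and for $j>1$ from the end of the previous pass. The halving multiplies widths by at most $\sqrt2$. So $w_*(\pi,W_j)\le4\gamma$ for all $\pi\in\Pi$.

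For an episode played with policy $\pi$ and current matrix $W\succeq W_j$, let
\[
t=\sum_hI_h\alpha(z_h)\|\zeta(z_h)\|^2_{W^{-1}},\qquad t_0=\sum_hI_h\alpha(z_h)\|\zeta(z_h)\|^2_{W_j^{-1}}.
\]
The definition of $\alpha$ gives $t\le t_0\le\gamma S/d$ and $\EE_*^\pi t_0=\gamma w_*(\pi,W_j)/d\le4\gamma^2/d$. By \eqref{eq:transfer}, the chosen policy has $w_*(\pi,W)\ge\gamma/2$. Cauchy--Schwarz gives
\[
\frac{\gamma^2}4\le d\,\EE_*^\pi t\cdot\EE_*^\pi\sum_h\frac{I_h}{\alpha(z_h)}=d\,\EE_*^\pi t\cdot\frac{w_*(\pi,W_j)}\gamma\le4d\,\EE_*^\pi t.
\]
The episode raises $\ln\det W$ by at least $\ln(1+t)\ge t-t^2/2$. The expected rise is therefore at least $\gamma^2/(16d)-\gamma^2/(32d^2)\ge\gamma^2/(32d)$.

On the other hand, the AM--GM inequality bounds the total rise during the pass by $d\ln(1+\sum t_0/d)$, where the sum is over its episodes. Let $n\le n_j$ be their number, and put $\bar n=\gamma^2\EE n/d^2$. Optional stopping and Jensen's inequality give
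\[
\bar n/32\le\ln(1+4\bar n),\qquad\text{so}\qquad\bar n\le250.
\]
By Markov's inequality, some pass aborts with probability at most $\sum_j250\cdot4^jd^2/n_j<0.01$.

\emph{Noise.} For $v:\cS\to\RR$ let $\xi_h(v)=v(s_{h+1})-P_*v(z_h)$. Define
\[
\Xi_j(v)=W_j^{-1/2}\sum_{\text{episodes of pass }j}\ \sum_hI_h\alpha(z_h)\zeta(z_h)\xi_h(v),
\]
with $\Xi_j=0$ if the pass is not reached. This is linear in $v$. It is the terminal value of a martingale whose differences have norm at most $2^{-j}d^{-1/2}I_h|\xi_h(v)|$.

Let $v$ be an increment of level $l$, and let $Q=\sum_hI_h\xi_h(v)^2$ in one episode. We have $\xi_h(v)^2\lesssim2^{-l}$, and the conditional variances $\var_*(v;z_h)$ have budget $O(2^{-l})$. Conditioning the inner sum below on $\cF_{h+1}$ gives
\[
\EE Q^2=\EE\sum_hI_h\xi_h^2\Big(\xi_h^2+2\sum_{h'>h}I_{h'}\xi_{h'}^2\Big)\lesssim2^{-l}\,\EE Q\lesssim4^{-l}.
\]
Burkholder's inequality \cite{Burk} states that martingale differences $D_t$ in a Hilbert space satisfy $\EE\|\sum_tD_t\|^4\le81\,\EE(\sum_t\|D_t\|^2)^2$. The pass has at most $n_j$ episodes, so
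\[
\big(\EE\|\Xi_j(v)\|_2^4\big)^{1/4}\lesssim2^{-j}\sqrt{n_j/d}\;2^{-l/2}.
\]
Taking the maximum over the $2^l$ increments of level $l$ costs a factor $2^{l/4}$. Each $u_i$ uses at most one increment per level, and $\sum_l2^{-l/4}<\infty$. Hence
\begin{equation}\label{eq:chain}
\EE\max_{i<H}\|\Xi_j(u_i)\|_2\lesssim2^{-j}\sqrt{n_j/d}\lesssim2^{(\bj-j)/4}\sqrt d.
\end{equation}

\emph{Error of the estimate.} Suppose that no pass aborts, and let $\mu_i$ be given by Lemma~\ref{lem:feat}(a) for $\theta^*$. Each halving divides both $W-dI$ and $y_i$ by two. So at the end
\[
y_i=(W-dI)\mu_i+\sum_j2^{j-\bj}\,W_j^{1/2}\,\Xi_j(u_i),\qquad W\succeq2^{j-\bj}W_j\quad\text{for all }j.
\]
It follows that
\[
\max_{i<H}\|W^{-1}y_i-\mu_i\|_W\le\sqrt d+\sum_j2^{(j-\bj)/2}\max_{i<H}\|\Xi_j(u_i)\|_2.
\]
By \eqref{eq:chain}, the right side has expectation $O(\sqrt d)$. With probability at least $0.99$ it is at most $C_0\sqrt d$, for an absolute constant $C_0$. In that case \eqref{eq:Jhat} and Lemma~\ref{lem:lin} give, for all $\pi\in\Pi$,
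\[
|\hat J(\pi)-J_*(\pi)|\le C_0\,w_{\bt}(\pi,W)+O(\sqrt{c_2}\,\epsilon)\le\big(C_0c_1+O(\sqrt{c_2})\big)\epsilon.
\]
Choose $c_1\le1/(16C_0)$, and then choose $c_2$ small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $L=0$, then $\reg(T)/H\le N\le d\sqrt N$. So assume $L\ge1$, which gives $\sqrt N/d\le2^L\le2\sqrt N/d$.

\emph{Number of blocks.} We have $b\ge e\ge\|x\|_2/\sqrt{\|A\|}$, so \eqref{eq:coord} gives $\|G\|\le HD\sqrt{\|A\|}$. Since $\beta\ge D$, an episode raises $\sqrt{\|A\|}$ by at most $H/2$. During the first $N$ episodes, $\ln\det A$ therefore exceeds its initial value by at most $D\Lambda$.

Since $\tr(A^{-1}G)=X$, an episode raises $\ln\det A$ by at least $\ln(1+X/\beta)\ge X/(2\beta)$. So the episodes of a productive block raise it by at least $D/(4\eta)$. Each enlargement lowers it by $2D\ln(1/\eta)\le229D$.

A sound round with fewer than $R/2$ calm blocks has at least $R/4$ productive ones, so its net gain is at least $RD$. At most $L$ rounds have $R/2$ or more calm blocks, and each of them loses at most $229RD$. Suppose the first $m$ rounds are sound and are completed within $N$ episodes. Then $(m-L)RD-229LRD\le D\Lambda$, that is,
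\[
m\le\Lambda/R+230L.
\]
Let $E$ be the event that none of the first $\lfloor\Lambda+230L\rfloor+1$ rounds is unsound. Lemma~\ref{lem:loc} and the choice of $R$ give $\PP(E^c)\le2^{-L}$. On $E$, at most $\Lambda/R+230L+1$ rounds are begun within $N$ episodes, and all of them are sound. The number of blocks in these rounds is
\[
O(\Lambda+LR)=O(\Lambda+L^2+L\ln\Lambda)=O(\Lambda+L^2).
\]

\emph{Elimination.} Call phase $\ell$ \emph{accurate} if $|\hat J_\ell-J_*|\le\epsilon_\ell/8$ on $\Pi_\ell$. If all phases before $\ell$ are accurate, then by induction $\Pi_\ell$ contains an optimal policy and only $\epsilon_\ell$-optimal ones.

Condition on the history up to the end of the last round of phase $\ell$. Suppose that this round is sound and that all earlier phases are accurate. Then each drawn ball contains $\theta^*$ with probability at least $0.95$. By Lemma~\ref{lem:eval}, each of the $m=4(L-\ell)+1$ independent repetitions fails with probability at most $0.1$. The phase is inaccurate only if at least half of them fail. This has probability at most
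\[
2^m10^{-m/2}\le4^{-(L-\ell)}.
\]
The sets $\Pi_\ell$ are nested. So if $\ell$ is the first inaccurate phase, all later policies are still $\epsilon_\ell$-optimal.

\emph{Total cost.} Charge $\epsilon_\ell$ to each episode of phase $\ell$, and $2^{-L}$ to each episode after the last phase. Add $N\epsilon_\ell$ if $\ell$ is the first inaccurate phase and it ends within $N$ episodes. On $E^c$, charge $N$ instead of all this. The expected total charge is at least $\reg(T)/H$.

A block in phase $\ell$ has $O(D^2\kappa^2/\epsilon_\ell)$ episodes, and a call of \textsc{Evaluate} has $O(d^2/\epsilon_\ell^2)$. Hence
\begin{align}
\frac{\reg(T)}H&\lesssim D^2\kappa^2(\Lambda+L^2)+\sum_{\ell<L}(L-\ell)\,d^22^\ell+N2^{-L}+N\sum_{\ell<L}2^{-\ell}4^{-(L-\ell)}\nonumber\\
&\lesssim d\sqrt N+D^2\kappa^2(\Lambda+L^2).\label{eq:final}
\end{align}
Since $N\le4^Ld^2$ and $D\le dd'$, we have $\Lambda\lesssim\ln(2dH)+\kappa+L$. It remains to absorb $D^2\kappa^2L^2$. If $L<8\kappa$, this is $O((dd')^2\kappa^4)$. Otherwise $d'^2\kappa^2\le2^{4\kappa}\le2^{L/2}$, so it is $O(d^22^L)=O(d\sqrt N)$.
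\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
We have $d'=\sum_s\psi(s)^\top K_\psi^{-1}\psi(s)\le C_\psi'\sum_s\|\psi(s)\|_2$. For a standard Gaussian vector $g\in\RR^{d'}$,
\[
\sqrt{2/\pi}\sum_s\|\psi(s)\|_2=\EE\sum_s|g^\top\psi(s)|=\EE\max_{\|v\|_\infty\le1}g^\top\Psi^\top v\le C_\psi\sqrt{d'}.
\]
Together these give the bound on $d'$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use one family of MDPs for each term. The first is the standard hypercube construction for linear bandits. The second is analyzed by a sequential form of the van Trees argument.

\emph{The term $d\sqrt N$.} Let $m=d-2$ and $\delta=\frac18\min\{1/m,1/\sqrt N\}$. The states are $s_0$ and two absorbing states $s_+,s_-$. The reward is $1$ at $s_+$ and $0$ elsewhere. From $s_0$, action $a\in\{\pm1\}^m$ leads to $s_\pm$ with probability $\frac12\pm a^\top\theta$, where $\theta$ is uniform on $\{\pm\delta\}^m$.

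Take $\psi(s_0)=0$ and $\phi(s_0,a)=(\frac12,\frac12,a)$. Let both features equal the first unit vector at $s_+$ and the second at $s_-$. The core has rows $(1,0)$, $(0,1)$ and $(\theta_i,-\theta_i)$, and both assumptions hold.

Flipping $\theta_i$ changes the law of the whole interaction by at most $18N\delta^2\le9/32$ in relative entropy. By Pinsker's inequality the total variation distance is at most $3/8$. So in each episode, coordinate $i$ of the first action has the wrong sign with probability at least $5/16$. Each wrong sign costs $2\delta(H-1)$. The average regret is therefore at least $\frac58Nm\delta(H-1)\gtrsim H\min\{N,d\sqrt N\}$.

If $\ln H<128$ this proves the theorem, since $\min\{N,d^2\}\le d\sqrt N$. Assume now that $\ln H\ge128$.

\emph{The term $d^2\ln H$.} Let $m=d-3$. The state $s_0$ has reward $1$, and an absorbing state $s_-$ has reward $0$. For $\theta\in[0,1]^m$, action $a\in\{0,\frac1H,\dots,1\}^m$ exits from $s_0$ to $s_-$ with probability
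\[
p_\theta(a)=\frac1{4H}+\frac{\|a-\theta\|_2^2}{4m}\le\frac12,
\]
and stays at $s_0$ otherwise. Take $\Psi=I$, $\phi(s_0,a)=(1,a,\|a\|_2^2/m,0)$ and $\phi(s_-,a)=(0,\dots,0,1)$. The core has rows $(1-p_\theta(0),p_\theta(0))$, $(\theta_i,-\theta_i)/(2m)$, $(-\frac14,\frac14)$ and $(0,1)$, so both assumptions hold. The action nearest to $\theta$ has $p_\theta(a)\le1/(2H)$, so $V^*(s_0)\ge H/2$.

Draw $\theta$ from the density $\prod_i2\sin^2(\pi\theta_i)$. At any step, let $q$ be the posterior density and let $F=\frac1m\int\|\nabla q\|_2^2/q$. Initially $F=4\pi^2$. The density $q$ is smooth and vanishes on the boundary of the cube. Integration by parts and Cauchy--Schwarz give, for each action $a$,
\[
m=-\int(\theta-a)^\top\nabla q\le\Big(mF\int\|\theta-a\|_2^2\,q\Big)^{1/2}.
\]
Hence $F\ge1$, and the posterior exit probability $\bar p=\int p_\theta(a)\,q$ is at least $1/(4F)$.

Steps at $s_-$ leave $F$ unchanged. After a step at $s_0$, Bayes' rule gives the following for the new value $F^+$; the cross terms of the two outcomes cancel:
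\[
\EE[F^+\mid\text{past},a]=F+\frac1m\int\frac{\|\nabla_\theta p_\theta(a)\|_2^2}{p_\theta(a)(1-p_\theta(a))}\,q\le F+\frac2{m^2}.
\]
So the expected increase of $\ln F$ is at most $2/(m^2F)\le8\bar p/m^2$.

Consider the first $n=\min\{N,\lfloor m^2\ln H/128\rfloor\}$ episodes. They contain at most $n$ exits, so the sum of $\bar p$ over their steps at $s_0$ has expectation at most $n$. By optional stopping and Markov's inequality, $F$ reaches $\sqrt H$ during these episodes with probability at most
\[
\frac{\ln(4\pi^2)+8n/m^2}{\frac12\ln H}\le\frac14.
\]
Until that happens, $\bar p\ge1/(4\sqrt H)$. So the expected number of steps at $s_0$ before then is at most $4n\sqrt H$. The expected reward in the $n$ episodes is thus at most $4n\sqrt H+nH/4$, and their regret is at least $nH/8\gtrsim H\min\{N,d^2\ln H\}$. Later episodes have nonnegative expected regret.

The larger of the two lower bounds gives the theorem.
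\end{proof}

\section{Analysis for Linear Mixtures}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Lemmas~\ref{lem:step}--\ref{lem:lin} and \ref{lem:loc} use only the affine parametrization and \eqref{eq:coord}, so they still hold. We replace Lemma~\ref{lem:feat} and the bound \eqref{eq:chain}.

Let $\theta\in B$ and $\mu=\frac12A^{1/2}(\theta-\bt)$, padded with zeros. Then $\|\mu\|_2\le1$, and \eqref{eq:mixfeat} gives
\[
(P_\theta-P_{\bt})u_{H-h}(z)=\zeta_h(z)^\top\mu\qquad\text{for all }h,z.
\]
The sequence $v_h=u_{H+1-h}$ satisfies the hypothesis of Lemma~\ref{lem:budget}(a) for every policy. So $\sigma^2(u_{H-h};z_h)$ has budget $O(1)$. Lemma~\ref{lem:step} gives $\|\zeta_h(z)\|_2\le2\sqrt{\chi(z)}\,\sigma(u_{H-h};z)$, and Lemma~\ref{lem:budget}(c) then gives
\[
\EE_\theta^\pi\Big(\sum_hI_h\|\zeta_h(z_h)\|_2\Big)^2\lesssim k_\theta(\pi).
\]
These are the two conclusions of Lemma~\ref{lem:feat}, with $\kappa=1$ and a single vector $\mu$.

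Pass $j$ now has a single noise martingale $\Xi_j$. Its differences have norm at most $2^{-j}d^{-1/2}I_h|\xi_h(u_{H-h})|$. The same budget gives $\EE\|\Xi_j\|_2^2\lesssim4^{-j}n_j/d$, which replaces \eqref{eq:chain}. The rest of the proof of Lemma~\ref{lem:eval} holds with $\zeta_h(z_h)$ in place of $\zeta(z_h)$.

We therefore obtain \eqref{eq:final} with $\kappa=1$ and $D\le d$. Since $\Lambda\lesssim\ln(2dH)+L$ and $d^2L^2\lesssim d^22^L\lesssim d\sqrt N$, the theorem follows.
\end{proof}

\end{document}
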